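# Exact and parallel implementation of predictor feedback for multi-input distinct delay nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictor feedback for a nonlinear system with $m$ distinct input delays solves $m$ nested ODEs, each started from the result of the previous one. We determine when these solves can be replaced, without error, by finitely many integral layers, and how many of the layers must wait for the initial state. The plant and control laws are analytic, the predictor ODEs are forward complete, and states and input values range over compact sets. Layers have finitely many channels and arbitrary smooth nonlinearities.

The answer is given by a possibly infinite-dimensional Lie algebra attached to each predictor. Without preprocessing of the input history, the least number of layers is its derived length. With preprocessing by any finite-dimensional ODE, it is the least derived length of a subalgebra of finite codimension. We also find the optimum for each number of preprocessing integral layers. No controllability or rank condition is needed. As consequences, we characterize when the $m$ predictors can process their histories in parallel, compute the optimal depth of a modular design, and exhibit a plant for which distinct delays raise the necessary depth from $1$ to $m$.

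## I. Introduction

Consider the system

$$\dot X(t)=f\big(X(t),U_1(t-D_1),\dots,U_m(t-D_m)\big),\tag{1}$$

with state $X\in\mathbb R^n$, scalar inputs $U_i$, and delays $0<D_1\le\dots\le D_m$. Given delay-free control laws $\kappa_1,\dots,\kappa_m$, Bekiaris-Liberis and Krstic [2] compensate the delays by $U_i(t)=\kappa_i(P_i(t))$. To describe the predictors $P_i$, put $D_0=0$, $\varphi_i=D_i-D_{i-1}$, and

$$F^i(x,u_i,\dots,u_m)=\varphi_i\,f\big(x,\kappa_1(x),\dots,\kappa_{i-1}(x),u_i,\dots,u_m\big).$$

Then $P_0(t)=X(t)$ and $P_i(t)=x(1)$, where

$$x'(s)=F^i\big(x(s),U^i(s)\big),\qquad x(0)=P_{i-1}(t),\tag{2}$$

and $U^i(s)=\big(U_j(t+D_{i-1}+\varphi_is-D_j)\big)_{j=i}^m$ for $s\in[0,1]$. The functions $U^1,\dots,U^m$ are non-overlapping pieces of the input histories. We make one standing assumption.

**Assumption 1.** The maps $f,\kappa_1,\dots,\kappa_m$ are real analytic, and each system $x'=F^i(x,u)$ is forward complete for bounded measurable inputs.

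The cost of this design lies in solving (2) $m$ times in succession at every instant. Bajraktari, Bhan, Krstic and Shi [1] replace the solves by $m$ neural operators. They note that exact implementation calls for closed-form solutions, and they motivate separate operators partly by parallel inference. Their stability estimate contains a residual caused by the approximation error.

This leaves two questions. First, which predictors can be represented exactly, and with how many layers? Second, since predictor $i$ needs the output of predictor $i-1$, how much of its work can be done before that output arrives? The second question matters for a single delay as well, because the controller knows its past inputs before it measures $X(t)$.

We make two contributions. Theorem 6 answers both questions with a necessary and sufficient condition, for the predictor and for any analytic function of it, within the class of smooth layered schemes defined below. Theorem 7 gives the consequences for the nested design. We first review related work.

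*(a) Exact and approximate predictors.* Explicit predictors are known for linear systems, strict-feedforward systems [3], and further special classes [4]. Other plants have been treated by numerical approximation [4] or by neural operators [1], [5], [6]. These works give sufficient conditions and error estimates. They do not decide whether an exact formula exists.

*(b) Lie algebras and layered models.* For finite-dimensional Lie algebras, solvability classically yields solution by quadratures or cascades [7]–[9]. The Lie–Scheffers theorem [10] links finite dimension to superposition rules, and our criterion for parallel evaluation is a fixed-horizon relative of it. Local normal forms for certain transitive solvable algebras of infinite dimension appear in [11]. Recently, Heo et al. [12] related the depth of causal state-space models to the derived length of finite-dimensional algebras. Shakerinava et al. [13] obtained a corresponding characterization for finite groups.

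Here the algebra may be infinite-dimensional and have singular orbits, and the layers may be noncausal. The main new feature is the late arrival of the state. It leads to a different invariant, which can be finite for non-solvable algebras.

*(c) Notation.* Vector fields act on functions as derivations, and $[Y,Z]=DZ\,Y-DY\,Z$. The flow of $Y$ is $e^{tY}$, and $\Theta^*Y=(D\Theta)^{-1}\,Y\circ\Theta$. For a Lie algebra $\mathfrak h$, we set $\mathfrak h^{(0)}=\mathfrak h$ and $\mathfrak h^{(j+1)}=[\mathfrak h^{(j)},\mathfrak h^{(j)}]$. The derived length $\operatorname{dl}\mathfrak h$ is the least $j$ with $\mathfrak h^{(j)}=0$, and $\mathfrak h$ is solvable if it is finite. The minimum of an empty set is $\infty$. The $k$-jet $j^kY$ lists the derivatives of $Y$ of orders $0,\dots,k$.

## II. A Lie algebraic view of predictors

Fix one stage of (2) and drop its index. Let $\mathcal X\subset\mathbb R^n$ be compact with nonempty interior. Let $\mathcal U=[-\bar u,\bar u]^\nu$, where $\bar u>0$ and $\nu$ is the number of inputs of the stage. Write $F_u=F(\cdot,u)$.

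**Definition 2 (Predictor operator).** For $Q\in\mathbb R^n$ and measurable $U:[0,1]\to\mathcal U$, let $\mathcal P(Q,U)=x(1)$, where $x'=F(x,U(s))$ and $x(0)=Q$.

We study $\kappa\circ\mathcal P$ for an analytic map $\kappa:\mathbb R^n\to\mathbb R^d$. The choice $\kappa=\mathrm{id}$ gives the predictor. The choice $\kappa=\kappa_i$ gives the control value, which may be easier to compute.

### A. Layered implementations

**Definition 3 (Scheme).** A *scheme* of depth $L$ consists of finite-dimensional signals $w_1,\dots,w_L$ and an output $\Psi(Q,c_1,\dots,c_L)$, where

$$w_l'=h_l\big(s,U(s),w_1,\dots,w_l,c_1,\dots,c_{l-1},Q\big),\qquad w_l(0)=0,\qquad c_l=w_l(1).\tag{3}$$

The maps $h_l$ and $\Psi$ are $C^\infty$, and solutions must exist on $[0,1]$ for all measurable $\mathcal U$-valued inputs. Layer $l$ is an *integral layer* if $h_l$ does not depend on $w_l$. Otherwise it is *recurrent*.

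The scheme has $p$ *preparatory layers* and *latency* $a$ if $L=p+a$, the first $p$ layers do not depend on $Q$, and the last $a$ are integral layers. It is *exact* if its output equals $\kappa(\mathcal P(Q,U))$ for all $Q\in\mathcal X$ and $U\in C^1([0,1];\mathcal U)$.

Both sides of this equality are continuous in $U$ for the $L^1$ distance. Exactness therefore extends to measurable inputs.

A scheme made of integral layers is a closed form in the sense of quadratures: a finite expression in smooth functions, definite integrals and indefinite integrals. This class contains the neural operators of [1] with smooth nonlinearities and kernels that are finite sums of smooth products $A(s)B(r)$. In particular, it contains Fourier neural operators with smooth activations. It also contains the causal kernels $A(s)B(r)\mathbf 1_{r\le s}$. Allowing finitely many point values of $U$ as extra arguments changes nothing, since inputs vanishing at those points are dense in $L^1$.

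Depth counts passes over the input history. Evaluations of finite-dimensional maps are not counted.

### B. The predictor algebra

Call a linear space of vector fields *invariant* if it is stable under $[F_u,\cdot]$ for every $u\in\mathcal U$. Let $\mathfrak g$ be the smallest invariant space containing all differences $F_u-F_0$. This is the strong accessibility algebra of [14]. By the Jacobi identity, each invariant subspace of $\mathfrak g$ is an ideal of $\mathfrak g$, and its derived algebras are invariant.

**Definition 4 (Latency invariants).** With $\mathfrak n$ ranging over the invariant subspaces of finite codimension in $\mathfrak g$, set

$$a_\kappa(p)=\min\{a:\ \exists\,\mathfrak n\supset\mathfrak g^{(p)},\ \mathfrak n^{(a)}\kappa=0\},\qquad a_\kappa^{\rm rec}=\min\{a:\ \exists\,\mathfrak n,\ \mathfrak n^{(a)}\kappa=0\}.\tag{4}$$

We omit the subscript when $\kappa=\mathrm{id}$.

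The next lemma replaces subalgebras by invariant ideals. It adapts to derivations an argument of Khukhro, Klyachko, Makarenko and Melnikova for automorphisms [15].

**Lemma 5.** *Let $\mathfrak i\subset\mathfrak g$ be invariant, and let $\mathfrak h\subset\mathfrak g$ be a subalgebra of finite codimension with $\mathfrak h^{(a)}\subset\mathfrak i$. Then there is an invariant subspace $\mathfrak n$ of finite codimension with $\mathfrak n^{(a)}\subset\mathfrak i$. It can be chosen to contain every invariant subspace of $\mathfrak h$.*

*Proof.* Let $W$ be the balanced iterated bracket in $q=2^a$ arguments. Its values on a subalgebra span the $a$-th derived algebra. For $k=0,\dots,q$, we find invariant subspaces $\mathfrak n_1,\dots,\mathfrak n_k$ and a subspace $\mathfrak v$, all of finite codimension, such that

$$W(\mathfrak n_1,\dots,\mathfrak n_k,\mathfrak v,\dots,\mathfrak v)\subset\mathfrak i.$$

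For $k=0$ take $\mathfrak v=\mathfrak h$.

Given these spaces for $k<q$, let $\mathfrak n_{k+1}$ be the smallest invariant space containing $\mathfrak v$. It has finite dimension modulo $\mathfrak v$. Hence it is spanned by the images of $\mathfrak v$ under words of length at most some $r$ in a finite set $\mathcal D$ of derivations $[F_u,\cdot]$.

Let $\mathfrak v_j$ consist of the vectors sent into $\mathfrak v$ by all words in $\mathcal D$ of length at most $j$. It has finite codimension, and $\mathcal D\mathfrak v_j\subset\mathfrak v_{j-1}$. We claim that every word $\Delta$ of length $j$ satisfies

$$W(\mathfrak n_1,\dots,\mathfrak n_k,\Delta\mathfrak v,\mathfrak v_j,\dots,\mathfrak v_j)\subset\mathfrak i.$$

The Leibniz rule moves the outermost letter of $\Delta$ onto the other arguments or onto the value of $W$. Each resulting term lies in $\mathfrak i$ by the claim for $j-1$. Replacing $\mathfrak v$ by $\mathfrak v_r$ completes the step.

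Finally, take $\mathfrak n=\bigcap_k\mathfrak n_k$. Every space constructed contains all invariant subspaces of $\mathfrak h$. ∎

Taking $\mathfrak i=0$, we obtain

$$a(0)=\operatorname{dl}\mathfrak g,\qquad a^{\rm rec}=\min\{\operatorname{dl}\mathfrak h:\ \mathfrak h\subset\mathfrak g\text{ a subalgebra of finite codimension}\}.\tag{5}$$

## III. Exact implementation of predictors

We now state the main result.

**Theorem 6.** *Let Assumption 1 hold, let $\kappa$ be analytic, and let $\mathcal X,\mathcal U$ be as in Section II. Let $p,a\ge0$ be integers.*

1. *The map $\kappa\circ\mathcal P$ has an exact scheme with $p$ preparatory integral layers and latency $a$ if and only if $a\ge a_\kappa(p)$.*
2. *If any finite number of recurrent preparatory layers is allowed, an exact scheme of latency $a$ exists if and only if $a\ge a_\kappa^{\rm rec}$. One preparatory layer then suffices.*

For the nested design, let $\mathfrak g_i$ and $a_i(p)$ be the algebra and invariant of stage $i$, with $\kappa=\mathrm{id}$. A *modular implementation* runs $m$ schemes of integral layers on a common clock, one layer per tick. Scheme $i$ reads $U^i$ from the start and receives $P_{i-1}$ when scheme $i-1$ finishes. This is the division of work in [1], with idle time put to use. A *joint scheme* is any single scheme of integral layers with input $(U^1,\dots,U^m)$, state $Q=X$, and output $(P_1,\dots,P_m)$.

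**Theorem 7.** *Let Assumption 1 hold, with $X\in\mathcal X$ and all inputs bounded by $\bar u$.*

1. *All $m$ predictors have exact schemes of latency zero, recurrent layers being allowed, if and only if every $\mathfrak g_i$ is finite-dimensional.*
2. *An exact joint scheme exists if and only if every $\mathfrak g_i$ is solvable. In that case, the least depth of an exact modular implementation is $T_m$, where*
$$T_0=0,\qquad T_i=T_{i-1}+a_i(T_{i-1}).\tag{6}$$
*The least depth $L^*$ of an exact joint scheme satisfies*
$$\max_i\operatorname{dl}\mathfrak g_i\le L^*\le T_m\le\sum_i\operatorname{dl}\mathfrak g_i.$$
3. *Let $n=m$ and*
$$f_j(x,u)=u_j\big(2+\sin(u_{j-1}u_j)\big),\qquad u_0:=0,\qquad \kappa_j(x)=-x_j.\tag{7}$$
*Then every $\mathfrak g_i$ is abelian. For equal delays $L^*=1$, whereas for pairwise distinct delays $L^*=m$.*

We comment on these results before proving them. The optimal latency does not depend on the compact sets or on the length of a positive horizon. These quantities affect only the widths and the maps $h_l,\Psi$. Our construction does not optimize the widths. Its maps involve flows of fixed vector fields, so they need not be elementary functions.

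Part 1 of Theorem 7 is the case of fully parallel inference. Each node reduces its history to finitely many numbers without knowing any state, and only $m$ finite-dimensional maps remain to be composed. Part 3 is the opposite case. Each predictor needs one layer, yet no joint scheme does better than evaluating them in succession.

Exact schemes also remove the residual from the stability estimate. Put $\Gamma(t)=|X(t)|+\sum_i\sup_{[t-D_i,t]}|U_i|$. The result [2, Theorem 1] assumes that $f$ and the $\kappa_i$ vanish at the origin, that the plant and its partially closed loops are strongly forward complete, and that the delay-free loop is input-to-state stable for additive input disturbances. It provides $\beta\in\mathcal{KL}$ such that predictor feedback, from continuous compatible initial histories, satisfies

$$\Gamma(t)\le\beta(\Gamma(0),t),\qquad t\ge0.\tag{8}$$

**Corollary 8.** *Let these hypotheses and Assumption 1 hold. Suppose every $\mathfrak g_i$ has a solvable subalgebra of finite codimension. For each $R>0$, there are schemes of latencies $a_i^{\rm rec}$ that reproduce the predictor feedback along all such solutions with $\Gamma(0)\le R$. Thus (8) holds on this set with no residual.*

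Indeed, $P_i(t)=X(t+D_i)$ along these solutions. All states, predictors and inputs are therefore bounded by $\beta(R,0)$, and Theorem 6 applies on sets of that radius.

The two directions of Theorem 6 are proved in the next two subsections. The third proves Theorem 7.

### A. Necessity

Call $U$ *mixed* if, for each $u$ in a fixed countable dense subset of $\mathcal U$, the set $\{U=u\}$ has positive measure in every interval. Mixed inputs are $L^1$-dense. To see this, choose one nowhere dense compact set of positive measure for each such $u$ and each rational interval, inside that interval. The sets can be taken disjoint and of arbitrarily small total measure. Redefine a given input on them.

These inputs play the role of universal nonsingular controls [16]. Their advantage is that they do not depend on the system, so we may apply them to a system whose parameters depend on $U$.

Let $\psi_{U,s}(x)$ be the value of $\kappa$ at time $1$ along the solution that has input $U$ and starts from $x$ at time $s$. This function is analytic on $\mathbb R^n$.

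**Lemma 9.** *Suppose an exact scheme has $p$ preparatory layers and latency $a$. For every mixed $U$ and $s_0\in[0,1]$, there is a subalgebra $\mathfrak h\subset\mathfrak g$ of finite codimension with $\mathfrak h^{(a)}\psi_{U,s_0}=0$. If all layers are integral, it can be chosen to contain $\mathfrak g^{(p)}$.*

*Proof.* Fix $Q$ in the interior of $\mathcal X$. Let $x(s)$, $w(s)$ and $c$ be the resulting trajectories and end values. Freeze $Q$ and $c$ in (3), and call the right-hand side $H_u(s,w)$. Let $M^x(s)$ and $M^w(s)$ be the transition matrices from $s$ to $1$ of the linearized plant and of the linearized frozen system.

*Step 1: a first-order identity.* Replace $U$ by a constant $u$ on an interval of length $\epsilon$ at a Lebesgue point $s$. The derivatives at $\epsilon=0^+$ satisfy

$$\delta x(1)=M^x(s)(F_u-F_{U(s)}),\qquad \delta c=M^w(s)(H_u-H_{U(s)})+S\,\delta c,$$

with the fields evaluated on the trajectories. Here $S$ is the derivative of $w(1)$ with respect to the frozen parameters $c$. It is strictly block lower triangular, so $I-S$ is invertible. Put

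$$\lambda(s)=D\kappa(x(1))M^x(s),\qquad \mu(s)=D_c\Psi\,(I-S)^{-1}M^w(s).$$

These matrices solve the respective adjoint equations. Exactness gives $D\kappa\,\delta x(1)=D_c\Psi\,\delta c$. Subtracting the identities for $u$ and $0$, and using continuity in $s$, we obtain

$$\lambda(s)Y(x(s))=\mu(s)Z(s,w(s))\quad\text{for all }s\tag{9}$$

for the pair $(Y,Z)=(F_u-F_0,H_u-H_0)$.

*Step 2: closure under brackets.* If a smooth pair satisfies (9), differentiation gives

$$\lambda\,[F_{U(s)},Y]=\mu\,\big(\partial_sZ+[H_{U(s)},Z]\big)\quad\text{for almost every }s.$$

For each $u$ in the countable dense set, this holds with $u$ in place of $U(s)$ on a dense set of times. By continuity it holds for all $s$ and $u$.

Thus (9) holds on the Lie algebra $\mathfrak G$ built from the joint fields $\partial_s+H_u+F_u$ in the same way as $\mathfrak g$ is built from the $F_u$. The projection $(Y,Z)\mapsto Y$ is a homomorphism of $\mathfrak G$ onto $\mathfrak g$.

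*Step 3: the layer structure.* Brackets preserve the dependence pattern of (3). So the block $Z_l$ depends only on $s,w_1,\dots,w_l$, and it does not depend on $w_l$ when layer $l$ is integral. Define the subalgebras

$$\mathfrak G_j=\{(Y,Z)\in\mathfrak G:\ Z_1=\dots=Z_j=0\text{ at }(s_0,w(s_0))\}.$$

If layer $j+1$ is integral, the blocks $Z_1,\dots,Z_{j+1}$ depend only on $s,w_1,\dots,w_j$. The bracket formula then gives

$$[\mathfrak G_j,\mathfrak G_j]\subset\mathfrak G_{j+1}.\tag{10}$$

Let $\mathfrak h$ be the projection of $\mathfrak G_p$. It has finite codimension. By (10), it contains $\mathfrak g^{(p)}$ if the preparatory layers are integral. Also $\mathfrak G_p^{(a)}\subset\mathfrak G_L$, so (9) yields

$$(Y\psi_{U,s_0})(x(s_0))=\lambda(s_0)Y(x(s_0))=0,\qquad Y\in\mathfrak h^{(a)}.$$

The algebra $\mathfrak h$ is determined by the plant fields and the preparatory layers. It is therefore independent of $Q$. As $Q$ varies, $x(s_0)$ fills an open set, and analyticity gives $Y\psi_{U,s_0}\equiv0$. ∎

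To finish, consider all scalar components of the functions $\psi_{U,s}$ with $U$ mixed. Choose a largest family whose differentials are independent at some point. It has at most $n$ members. Near that point, the differential of every other component is a pointwise linear combination of theirs.

Let $\mathfrak h$ be the intersection of the corresponding subalgebras from Lemma 9, with $\mathfrak h=\mathfrak g$ if the family is empty. By analyticity and the density of mixed inputs,

$$\mathfrak h^{(a)}\subset\mathfrak i:=\{Y\in\mathfrak g:\ Y\psi_{U,s}\equiv0\text{ for all }U,s\}.$$

The space $\mathfrak i$ is invariant. Indeed, for $s>0$ and small $t\ge0$, the function $\psi_{U,s}\circ e^{tF_u}$ has the form $\psi_{U',s-t}$. Differentiating in $t$ gives $YF_u\psi_{U,s}=0$ for $Y\in\mathfrak i$, hence $[F_u,Y]\psi_{U,s}=0$. The case $s=0$ follows by continuity.

Moreover $\mathfrak i\kappa=0$, because $\psi_{U,1}=\kappa$. Lemma 5 now supplies the ideal $\mathfrak n$ required in (4). This proves necessity in both parts of Theorem 6. ∎

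### B. Sufficiency

Let $\mathfrak n$ be as in (4), with $\mathfrak n^{(a)}\kappa=0$. In part 2, put $p=1$. Set $L=p+a$ and

$$\mathfrak h_l=\mathfrak g^{(l)}+\mathfrak n\quad(l<p),\qquad \mathfrak h_{p+l}=\mathfrak n^{(l)}\quad(0\le l\le a).$$

These spaces are invariant, $\mathfrak h_0=\mathfrak g$, and $\mathfrak h_L\kappa=0$. They satisfy $[\mathfrak h_{l-1},\mathfrak h_{l-1}]\subset\mathfrak h_l$, except possibly for $l=1$ in part 2.

The maps $F_u$ and $\kappa$, and hence all fields in $\mathfrak g$, extend holomorphically to one complex neighborhood $\mathcal N$ of $\mathbb R^n$. For open $B\subset\mathcal N$, let $\overline{\mathfrak h}(B)$ denote the closure of a real space $\mathfrak h$ under locally uniform convergence on $B$.

**Lemma 10.** *Let $\mathfrak h\subset\mathfrak g$ be invariant. Let $\Theta:B\to B'$ be a finite composition of flows of fields $F_u$ or of fields in $\mathfrak g$, with trajectories in $\mathcal N$. Then $\Theta^*\overline{\mathfrak h}(B')\subset\overline{\mathfrak h}(B)$. If $\mathfrak h$ annihilates a holomorphic function $\psi$ on $B'$, it annihilates $\psi\circ\Theta$. Both statements also hold for the flow of the plant under any $\mathcal U$-valued input.*

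*Proof.* For one flow $e^{tG}$ and $Y\in\mathfrak h$, apply to $(e^{tG})^*Y$ a continuous real linear functional that vanishes on $\mathfrak h$. The result is analytic in $t$, and all its derivatives vanish at $0$. It is therefore zero, and the Hahn–Banach theorem gives $(e^{tG})^*Y\in\overline{\mathfrak h}(B)$.

Limits and compositions give the first claim. Applying it to the inverse flows gives the second. General inputs follow by piecewise constant approximation. ∎

We also use Cartan's closure and division theorems [17, Chapter II, Section D]. Let $e_1,\dots,e_r$ be holomorphic vector functions on a ball $B$ about $Q_0$, and let $\mathcal M$ be the module generated by their germs at $Q_0$.

- A locally uniform limit of holomorphic functions on $B$ with germs in $\mathcal M$ has its germ in $\mathcal M$.
- There are a closed polydisc $K\subset B$ about $Q_0$ and a constant $C$ such that every holomorphic $e$ on $B$ with germ in $\mathcal M$ equals $\sum_jb_je_j$ on $K$, with holomorphic $b_j$ and $\sup_K|b|\le C\sup_K|e|$.

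Choosing the coefficients of least $L^2$ norm on the interior of $K$ makes $e\mapsto b$ linear and continuous.

As in [7], we change coordinates by products of flows. For fields $E_{l,1},\dots,E_{l,r_l}$ and $z_l\in\mathbb R^{r_l}$, write

$$\Theta_l=e^{z_{l,1}E_{l,1}}\circ\dots\circ e^{z_{l,r_l}E_{l,r_l}},\qquad \omega_{l,j}=(D\Theta_l)^{-1}\,\partial_{z_{l,j}}\Theta_l.$$

If $y_{l-1}'=R_{l-1}(y_{l-1})$, $y_{l-1}=\Theta_l(y_l)$ and $z_l'=v_l$, then $y_l'=R_l(y_l)$, where

$$R_l=\Theta_l^*R_{l-1}-\sum_jv_{l,j}\,\omega_{l,j}.\tag{11}$$

Finitely many flows cannot cancel an infinite-dimensional quotient $\mathfrak h_{l-1}/\mathfrak h_l$. Once $Q$ is known, however, it suffices to cancel a finite jet at $Q$, since each later layer loses only one order of vanishing.

**Lemma 11.** *Let $B_0\subset\mathcal N$ be a ball about $Q_0\in\mathbb R^n$. There are concentric balls $B_0\Supset\dots\Supset B_L$, fields $E_{l,j}\in\mathfrak h_{l-1}$, and maps $v_l(Q,z)[Y]$, defined for real $Q$ near $Q_0$, small $z$ and $Y\in\overline{\mathfrak g}(B_0)$, with the following properties.*

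1. *The map $v_l$ depends on $z$ only through $z_1,\dots,z_{l-1}$, except that $v_1$ may depend on $z_1$ in part 2 of Theorem 6. For $l\le p$ it does not depend on $Q$.*
2. *Starting from $R_0=Y$, recursion (11) gives $R_L=V+N$, with $V\in\overline{\mathfrak g}(B_L)$, $V(Q)=0$ and $N\in\overline{\mathfrak h_L}(B_L)$.*

*The quantities $v_l,V,N$ are continuous and linear in $Y$, and smooth in $(Q,z)$.*

*Proof.* Choose any nested balls, and keep $z$ so small that $\Theta_l(B_l)\subset B_{l-1}$. We construct decompositions $R_l=V_l+N_l$ with

$$V_l\in\overline{\mathfrak g}(B_l),\qquad j^{L-l}V_l(Q)=0,\qquad N_l\in\overline{\mathfrak h_l}(B_l),$$

and with $V_l=0$ for $l\le p$. Start with $N_0=Y$.

*The recurrent step.* In part 2, choose $E_{1,j}\in\mathfrak g$ forming a basis of $\overline{\mathfrak g}(B_1)/\overline{\mathfrak n}(B_1)$. This quotient is finite-dimensional and spanned by elements of $\mathfrak g$, because a closed subspace plus a finite-dimensional one is closed.

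By Lemma 10, the fields $\omega_{1,j}$ lie in $\overline{\mathfrak g}(B_1)$. They equal $E_{1,j}$ at $z_1=0$, so they remain a basis for small $z_1$. Let $v_1$ be the coordinates of $\Theta_1^*Y$ in this basis. Then $R_1\in\overline{\mathfrak n}(B_1)$.

*A congruence for all other steps.* Since $\mathfrak h_{l-1}$ is an ideal, two successive brackets with fields $E_{l,j}\in\mathfrak h_{l-1}$ send $\overline{\mathfrak g}$ into $\overline{\mathfrak h_l}$. One such bracket sends $\overline{\mathfrak h_{l-1}}$ there. The Lie series of the pull-backs converge on $B_l$ for small $z_l$. Hence, modulo $\overline{\mathfrak h_l}(B_l)$,

$$R_l\equiv V_{l-1}+\sum_jz_{l,j}[E_{l,j},V_{l-1}]+\Big(N_{l-1}-\sum_jv_{l,j}E_{l,j}\Big).\tag{12}$$

*Preparatory integral steps.* For $l\le p$, choose $E_{l,j}\in\mathfrak h_{l-1}$ forming a basis of the finite-dimensional quotient $\overline{\mathfrak h_{l-1}}(B_{l-1})/\overline{\mathfrak h_l}(B_{l-1})$. Let $v_l$ be the coordinates of $N_{l-1}$. Then $R_l\in\overline{\mathfrak h_l}(B_l)$, and $Q$ has not been used.

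*Steps after $Q$ arrives.* For $l>p$, consider the module of germs at $Q_0$ generated by the jets $j^LE$, $E\in\mathfrak h_{l-1}$. The ring of holomorphic germs is Noetherian, so finitely many $j^LE_{l,j}$ generate it. Cartan's theorems give

$$j^LN_{l-1}=\sum_jb_j[N_{l-1}]\;j^LE_{l,j}$$

on a fixed neighborhood of $Q_0$, with continuous linear maps $b_j$. Set $v_{l,j}=\operatorname{Re}b_j[N_{l-1}](Q)$.

The last term of (12) then has zero $L$-jet at $Q$. The other terms have zero $(L-l)$-jet there. Let $V_l$ be the right-hand side of (12), and let $N_l=R_l-V_l$.

In each integral step, $v_l$ is computed from $N_{l-1}$, which involves only $z_1,\dots,z_{l-1}$. This gives the stated dependence. All operations used are continuous, linear in $Y$, and smooth in the parameters. ∎

Lemma 11 is local, while the horizon and $\bar u$ may be large. We bridge this gap with reference inputs. Define

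$$\rho(U,\bar U)=\sup_{s,g}\Big|\int_0^s\big(g(r,U(r))-g(r,\bar U(r))\big)\,dr\Big|,$$

where $s\in[0,1]$, and $g:[0,1]\times\mathcal U\to\mathbb R$ has supremum norm and Lipschitz constant at most $1$. For a smooth input $\bar U$ with flow $\Phi_s$, put

$$Y(s,u)=\Phi_s^*(F_u-F_0),\qquad Y_s=Y(s,U(s))-Y(s,\bar U(s)).$$

**Lemma 12.** *Every $Q_0$ has a neighborhood and a number $\eta>0$ with the following property. If $Q$ is in this neighborhood, $\bar U$ is smooth and $\rho(U,\bar U)\le2\eta$, then the solution of*

$$z'=v(Q,z)[Y_s],\qquad z(0)=0,\tag{13}$$

*stays in a fixed small cube on $[0,1]$, and*

$$\kappa(\mathcal P(Q,U))=\kappa\circ\Phi_1\circ\Theta_1\circ\dots\circ\Theta_L(Q)\Big|_{z=z(1)}.\tag{14}$$

*Proof.* Forward completeness bounds the states reachable from compact sets with bounded inputs in bounded time [18, Proposition 5.1]. By Gronwall's inequality, all flows $\Phi_s$ are defined on one complex ball $B_0$ about $Q_0$. On this ball, $Y(s,u)$ is bounded and Lipschitz in $(s,u)$, uniformly in $\bar U$. It belongs to $\overline{\mathfrak g}(B_0)$ by Lemma 10. Apply Lemma 11 to this ball.

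The plant trajectory is $\Phi_s(y_0(s))$, where $y_0'=Y_s(y_0)$ and $y_0(0)=Q$. While $z$ and $y_0-Q$ stay in fixed small cubes, they are uniformly Lipschitz in $s$. The functions

$$(r,u)\mapsto v(Q,z(r))[Y(r,u)],\qquad (r,u)\mapsto Y(r,u)(y_0(r))$$

are then uniformly bounded and Lipschitz. Consequently

$$|z(s)|+|y_0(s)-Q|\le C\rho(U,\bar U),$$

with $C$ independent of both inputs. For small $\eta$, neither cube is left.

With the cubes and the neighborhood chosen small enough, the changes of coordinates (11) are valid on $[0,1]$. The curve $y=y_L$ stays in a compact subset of $B_L$ and satisfies

$$y'=(V_s+N_s)(y),\qquad y(0)=Q,$$

where $V_s,N_s$ denote the fields $V,N$ of Lemma 11 at time $s$.

Let $\mathcal O$ be the space of holomorphic functions on $B_L$ annihilated by $\mathfrak h_L$. It is annihilated by $N_s$. It is stable under $V_s$, since $\mathfrak h_L$ is an ideal. For $\psi\in\mathcal O$, put $e(\psi,s)=\psi(y(s))-\psi(Q)$. Because $V_s(Q)=0$,

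$$\partial_se(\psi,s)=e(V_s\psi,s).$$

Suppose $e(\cdot,s_0)=0$ on $\mathcal O$. Iterating this identity $k$ times and applying Cauchy's estimates gives

$$|e(\psi,s)|\le C_\psi\,(Ck)^k\,\frac{(s-s_0)^k}{k!},$$

with $C$ independent of $\psi$ and $s_0$. The right side tends to zero when $s-s_0\le1/(3C)$. Starting at $s_0=0$, finitely many steps give $e(\cdot,1)=0$.

By Lemma 10, the components of $\kappa\circ\Phi_1\circ\Theta_1\circ\dots\circ\Theta_L$ at $z=z(1)$ belong to $\mathcal O$. The value of this map at $y(1)$ is $\kappa(\mathcal P(Q,U))$. It has the same value at $Q$, which is (14). ∎

It remains to select the reference without adding a layer. Suppose $L\ge1$. The functions $\mathbf 1_{r\le s}\,g(r,u)$ in the definition of $\rho$ form a totally bounded subset of $L^1([0,1];C(\mathcal U))$. Hence there are finitely many smooth functions $g_k$ such that

$$\rho(U,\bar U)\le\eta+|J(U)-J(\bar U)|,\qquad J_k(U)=\int_0^1g_k(r,U(r))\,dr.$$

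The range of $J$ is bounded, and smooth inputs give a dense subset of it. Cover its closure by finitely many open $\eta$-balls centered at values $J(\bar U)$ of smooth inputs. Also cover $\mathcal X$ by finitely many neighborhoods from Lemma 12, each with its own $\eta$, $J$ and references.

Run (13) for all these choices side by side, placing $z_l$ in layer $l$, and compute the vectors $J(U)$ in layer $1$. Smooth coordinatewise saturations of $Q$ and $z$ make the maps globally defined. They preserve the dependence pattern and can be chosen inactive wherever Lemma 12 applies.

Finally, let $\Psi$ average the expressions (14), using smooth partitions of unity in $Q$ and $J(U)$ subordinate to these covers. Every expression with nonzero weight equals $\kappa(\mathcal P(Q,U))$. The scheme is therefore exact, and Lemma 11 gives the required layer types.

If $L=0$, then $\mathfrak g\kappa=0$. By Lemma 10, $\kappa(e^{(1-s)F_0}x(s))$ is constant, so the output is $\kappa(e^{F_0}Q)$. This completes the proof of Theorem 6. ∎

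### C. The nested predictors

We now prove Theorem 7. The possible values of $P_{i-1}$ form a bounded set with nonempty interior, so Theorem 6 applies to its closure. Part 1 follows from (5).

For part 2, take an exact joint scheme and set $U^j=0$ for $j\ne i$. The map $X\mapsto P_{i-1}$ is a local diffeomorphism. We thus obtain an exact scheme of the same depth for stage $i$ on a small ball, and so $L^*\ge\operatorname{dl}\mathfrak g_i$.

Conversely, let all $\mathfrak g_i$ be solvable. If scheme $i$ receives its state at tick $p$, Theorem 6 shows that its earliest finishing tick is $p+a_i(p)$. This quantity is nondecreasing in $p$, because a scheme may ignore its state for one tick. Induction on $i$ proves that (6) is optimal. A modular implementation is a joint scheme, and $a_i(p)\le\operatorname{dl}\mathfrak g_i$, so the remaining inequalities follow.

For part 3, the coordinates $x_1,\dots,x_{i-1}$ evolve autonomously in stage $i$. Every field in $\mathfrak g_i$ has the form $\sum_{j\ge i}b_j(x_1,\dots,x_{i-1})\partial_j$. Thus $\mathfrak g_i$ is abelian and $L^*\le m$. For equal delays only $\mathfrak g_1$ is nonzero, so $L^*=1$.

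The last lemma gives the lower bound. Its argument is a form of pointer chasing [19] in the smooth communication setting of [20].

**Lemma 13.** *For (7) with pairwise distinct delays, no joint scheme of depth $m-1$ is exact.*

*Proof.* Fix $X\in\mathcal X$, and let $K$ exceed the total dimension of the signals $w_l$. Choose distinct heights $\theta_1,\dots,\theta_K\in(0,\bar u]$ and disjoint intervals $I_1,\dots,I_m\subset[0,\delta]$.

In stage $j$, set all free inputs to zero except $u_j$. Let $u_j$ consist of $K$ disjoint pulses in $I_j$, with heights $\theta_k$. Their left endpoints are fixed, and their right endpoints $e_j=(e_{j1},\dots,e_{jK})$ range over an open box.

Let $y_j$ be the $j$-th coordinate of $P_j$. It is a function of $y_1,\dots,y_{j-1}$ and $e_j$, and

$$\frac{\partial y_j}{\partial e_{jk}}=\varphi_j\theta_k\big(2-\sin(\theta_k\,x_{j-1}(e_{jk}))\big).\tag{15}$$

Here $x_0=0$. For $j\ge2$, $x_{j-1}(s)$ is the autonomous trajectory in stage $j$, which starts at $y_{j-1}$.

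For $j\ge2$, regard (15) as $K$ analytic functions of $y_{j-1}\in\mathbb R$. As $\delta\to0$, they converge locally uniformly to the linearly independent functions $\varphi_j\theta_k(2-\sin(\theta_ky_{j-1}))$. The convergence is uniform in $e_j$ and in the bounded values $y_1,\dots,y_{j-2}$. For small $\delta$ they are therefore linearly independent, and by analyticity they are so on every interval.

Let $b_{jl}$ be the increment of $w_l$ over $I_j$. The increments of the layers below $l$ determine those layers outside the intervals, together with their end values. With these increments fixed, $b_{jl}$ is a smooth function of $e_j$ alone.

For $l=0,\dots,m-1$, we construct connected submanifolds $A_j$ of the boxes such that:

- all increments of the first $l$ layers are constant on $A_1\times\dots\times A_m$;
- $A_1,\dots,A_l$ are points, and the other $A_j$ have codimension at most $\sum_{k\le l}\dim w_k$;
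- $y_{l+1}$ is nonconstant on $A_{l+1}$.

For $l=0$, take the boxes themselves and use (15).

To pass from $l$ to $l+1$, replace each $A_j$ with $j\ge l+2$ by a local level set of $b_{j,l+1}$ through a point of maximal rank. The constant rank theorem gives the codimension bound. In particular, $A_{l+2}$ has a nonzero tangent vector.

The derivative of $y_{l+2}$ along this vector is a nontrivial linear combination of the functions (15). Since $y_{l+1}$ ranges over an interval on $A_{l+1}$, some point of $A_{l+1}$ makes this derivative nonzero. Replace $A_{l+1}$ by that point. This completes the step.

At $l=m-1$, the output of the scheme is constant on the product, while $y_m$ is not. Hence the scheme is not exact. ∎

Since a shallower scheme can be padded with idle layers, Theorem 7 follows. ∎

## IV. Examples

We use the following test. Suppose a subalgebra of $\mathfrak g$ maps homomorphically onto an infinite-dimensional algebra of analytic vector fields on $\mathbb R$. Then $a^{\rm rec}=\infty$. Indeed, on the line, bracketing with a fixed nonzero analytic field has a one-dimensional kernel. Thus every infinite-dimensional subalgebra has an infinite-dimensional derived algebra and cannot be solvable. Now apply (5).

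*Unicycle, first predictor.* The plant simulated in [1] is $\dot x=u_2\cos\theta$, $\dot y=u_2\sin\theta$, $\dot\theta=u_1$. Its algebra is $\mathfrak{se}(2)$, so $a(0)=2$, $a(1)=1$ and $a(2)=0$.

*Unicycle with a trailer.* Add the hitch angle $\dot\alpha=u_1-u_2\sin\alpha$. The algebra lies in $\mathfrak{se}(2)\oplus\mathfrak{sl}_2$ and projects onto $\mathfrak{sl}_2$. It is finite-dimensional and not solvable. There is no closed form, but recurrent preparation gives latency zero.

*An intermediate case.* Let $\dot x_1=u_1-u_2\sin x_1$ and $\dot x_2=\sin x_1$. The projection of $\mathfrak g$ onto $\mathfrak{sl}_2$ has an abelian kernel. Repeatedly bracketing $\cos x_1\,\partial_2$ with $\sin x_1\,\partial_1$ raises its trigonometric degree, so the kernel is infinite-dimensional. Hence $a^{\rm rec}=1$.

*Pendulum.* Let $\dot x_1=x_2$ and $\dot x_2=\sin x_1+u$. Let $\mathcal A$ be the space of functions $\psi(x_1)$ with $\psi\,\partial_2\in\mathfrak g$. For $\psi\in\mathcal A$, bracketing with the drift gives $\psi\,\partial_1-x_2\psi'\,\partial_2\in\mathfrak g$. It follows that $\mathcal A$ contains $1$ and $\cos x_1$, and is closed under $(\psi,\chi)\mapsto(\psi\chi)'$. It is therefore infinite-dimensional. Projecting these fields to the $x_1$-axis gives $a^{\rm rec}=\infty$.

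*Unicycle, second predictor.* Put $M=x\cos\theta+y\sin\theta$ and $R=x\sin\theta-y\cos\theta$. Close the steering loop with the time-varying law of Pomet's type [21], [2],

$$\kappa_1=-M^2\cos\tau-MR(1+\cos^2\tau)-\theta,$$

and count the clock $\tau$ as a component of the state. Up to the factor $D_2-D_1>0$,

$$F_u=\partial_\tau+u\,\partial_M+\kappa_1\,(-R\,\partial_M+M\partial_R+\partial_\theta).$$

This system is forward complete, since $|(M,R)|$ grows at rate at most $|u|$ and the equation for $\theta$ is linear in $\theta$.

All fields in $\mathfrak g$ are tangent to the hyperplane $\tau=\pi/2$, so we may restrict $\mathfrak g$ to it. Up to constants, the first two brackets of $F_0$ with $\partial_M$ restrict to

$$-R^2\partial_M+2MR\,\partial_R+\theta\,\partial_R+R\,\partial_\theta\qquad\text{and}\qquad R\,\partial_R.$$

The third is a multiple of $\cos\tau\,\partial_R$, whose bracket with $F_0$ restricts to a nonzero multiple of $\partial_R$.

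The four terms of the first field have distinct eigenvalues under $[R\,\partial_R,\cdot]$, so each belongs to the restricted algebra. Bracketing $R^2\partial_M$ with $\partial_R$ gives $R\,\partial_M$. For $k\ge0$,

$$[M^k\partial_R,\,MR\,\partial_R]=M^{k+1}\partial_R,\qquad [M^k\partial_R,\,R\,\partial_M]=M^k\partial_M-kM^{k-1}R\,\partial_R.$$

The last fields project to $M^k\partial_M$ on the $M$-axis. Hence $a^{\rm rec}=\infty$.

**Table I.** Least number of integral layers needed after the state arrives.

| Predictor | No preparation | Recurrent preparation |
|---|---|---|
| Unicycle, first predictor | $2$ | $0$ |
| Unicycle with a trailer | $\infty$ | $0$ |
| Intermediate case | $\infty$ | $1$ |
| Pendulum | $\infty$ | $\infty$ |
| Unicycle, second predictor | $\infty$ | $\infty$ |

With equal delays, the unicycle thus has an exact two-layer predictor. With this steering law and $D_2>D_1$, however small the difference, its second predictor has no exact scheme of any latency.

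## V. Conclusion and Future Work

For analytic, forward complete predictor equations on compact sets, we determined the least number of integral layers that an exact smooth scheme must execute after its initial state arrives. This decides when nested predictors have closed forms and when they can process their histories in parallel, and it gives the optimal depth of the modular design.

Three questions remain open here. Theorem 7 bounds, but does not in general determine, the depth of joint schemes that pass partial state information between stages. The necessity proof does not cover nonsmooth activations or general nonseparable kernels. Finally, the least width of an exact scheme remains to be found.
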